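\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\osc}{osc}

\title{An Elementary Proof of the Uniform Error Bound\\ for Random Helgason--Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Helgason--Fourier Features (RHFF) replace an isotropic kernel on hyperbolic space by an average of $M$ explicit random terms.
Watanabe, Mochihashi, Hino, Ogawa, and Haseyama bounded the resulting error uniformly over a domain of dimension $Q$ and radius $R$.
We give a one-page proof of their bound, with the same constants and for the same range of parameters.
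Following the classical bracketing method, we maximize each term over a cell of a cubical grid \emph{before} averaging, and apply Hoeffding's inequality to these maxima.
The proof needs no hyperbolic volume estimates, no Riemannian gradients, no differentiation under the expectation, and no tail bound for a random Lipschitz constant.
A few more lines remove the moment assumption on the spectrum and lower the exponential factor in the number of features from $e^{2(Q-1)R}$ to $e^{(Q-1)R}$, which is optimal for RHFF.
\end{abstract}

\section{Introduction}
\label{Section:Introduction}
Random features make kernel methods scalable by trading the exact kernel for a Monte Carlo estimate~\cite{rahimi2007}.
When the inputs are themselves learned, as in a latent variable model, they depend on the sampled features.
The estimate must then be accurate at all pairs of inputs simultaneously.
\par
Watanabe et al.~\cite[Proposition~2]{watanabe2026} proved such a guarantee for Random Helgason--Fourier Features (RHFF) on hyperbolic space.
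They control the error at the points of a net and extend the control to the whole domain through the Lipschitz constant of the error.
This route has three costs.
First, the net consists of geodesic balls, and counting them takes a packing argument with upper and lower bounds on hyperbolic volumes.
Second, the Lipschitz constant is random.
It is handled by bounding Riemannian gradients, differentiating the kernel under the expectation, and applying Markov's inequality to a second moment.
Third, the two resulting failure probabilities have to be balanced by a net whose radius shrinks exponentially with the number of features $M$.
The full argument comprises four lemmas and four auxiliary propositions.
\par
We avoid all three costs by using the fact that a supremum of averages is at most the average of the suprema.
The supremum of a single RHFF term over a small cell is a bounded random variable, and its mean is close to the kernel everywhere on that cell.
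Hoeffding's inequality therefore controls the \emph{entire cell} at once.
No second failure event arises, so there is nothing to balance, and the cells do not depend on $M$.
The resulting exponent is also $2(Q+1)$ times as large as required.
This surplus pays for a wasteful choice of cells, and an ordinary cubical grid suffices.
The only geometric input that remains is $\cosh r-\sinh r=e^{-r}$.
\par
In this way we recover the bound of \cite{watanabe2026} exactly as stated there (Proposition~\ref{Prop:Error-Bound}).
As a by-product, the same argument covers arbitrary spectra and determines the exponential growth rate of $M$ in the radius of the domain (Proposition~\ref{Prop:Sharp-Bound}).

\section{Related Work}
\label{Section:Related-Work}

\paragraph{Random features on hyperbolic space.}
Yu and De~Sa~\cite{yu2023} built random features from hyperbolic plane waves.
Azangulov et al.~\cite{azangulov2024} developed random approximations of the heat and Mat\'ern kernels on non-compact symmetric spaces and bounded their variance on compact sets.
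The closest work is \cite{watanabe2026}, to which Proposition~\ref{Prop:Error-Bound} is due and which contains the only earlier proof of it that we know.
We share with that proof the bound $e^{(Q-1)R}$ on a single term, Hoeffding's inequality, and the union bound.
The spatial coordinates and the complex form of the features also appear in \cite{watanabe2026}, where they serve the optimization of the latent variables.
We invoke none of its lemmas.

\paragraph{Uniform bounds for random Fourier features.}
The combination of a net with a random Lipschitz constant comes from Rahimi and Recht~\cite{rahimi2007}.
Sutherland and Schneider~\cite{sutherland2015} extended it to nets on the product space and sharpened it with Bernstein's inequality, an idea we borrow for Proposition~\ref{Prop:Sharp-Bound}.
Sriperumbudur and Szab\'o~\cite{sriperumbudur2015} obtained the optimal Euclidean rate with heavier tools, namely McDiarmid's inequality, symmetrization, and Dudley's entropy bound.
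They also pointed out that passing from gradients to Lipschitz constants requires a convex domain.
This issue does not arise here, since we differentiate only a power function on a half-line.

\paragraph{Bracketing.}
Replacing each summand by its supremum over a small set of parameters is a classical device.
It appears in Wald's consistency proof~\cite{wald1949} and underlies the uniform law of large numbers of Blum~\cite{blum1955} and DeHardt~\cite{dehardt1971}; see \cite[Theorem~19.4 and Examples~19.7--19.8]{vaart1998}.
Combining it with an exponential inequality is standard as well~\cite{lafferty2010,yukich1985}.
Our contribution is the observation that this device, applied on a flat grid, yields the full RHFF bound.
We prove what we need from it directly.

\section{Background}
\label{Section:Background}

\subsection{Hyperbolic Space}
Our notation follows \cite{watanabe2026}.
The Lorentz model $\mathcal{L}^{Q}$ consists of the points $\bx=(x_{t},\bx_{s})$ with $\bx_{s}\in\mathbb{R}^{Q}$ and $x_{t}=\sqrt{1+\|\bx_{s}\|^{2}}$, where $\|\cdot\|$ is the Euclidean norm.
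Its distance is given by $\cosh d_{\mathcal{L}}(\bx,\bx')=x_{t}x'_{t}-\bx_{s}^{\top}\bx'_{s}$.
A point at distance $r$ from the origin $\mathbf{o}=(1,\mathbf{0})$ thus has $x_{t}=\cosh r$ and $\|\bx_{s}\|=\sinh r$.
As in \cite{watanabe2026}, the radius of a set is measured from the origin: if $\X$ has radius $R$, then $d_{\mathcal{L}}(\mathbf{o},\bx)\le R$ for all $\bx\in\X$.

\subsection{Random Helgason--Fourier Features}
Let $\rho=(Q-1)/2$.
An ideal point is a vector $\bm{\xi}=(1,\bm{\omega})$ with $\bm{\omega}\in\mathbb{S}^{Q-1}$.
Its Busemann function is $B(\bx,\bm{\xi})=-\log u(\bx)$, where
\begin{equation*}
    u(\bx)=x_{t}-\bm{\omega}^{\top}\bx_{s}>0.
\end{equation*}
The feature with frequency $\lambda\ge0$ is $\psi_{\lambda,\bm{\xi}}=e^{\rho B}[\cos(\lambda B),\sin(\lambda B)]^{\top}$.
Under the identification $\mathbb{R}^{2}\cong\mathbb{C}$, this is the power $u^{-\zeta}$ with $\zeta=\rho+i\lambda$.
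A single RHFF term is therefore
\begin{equation}
    g(\bx,\bx')=\psi_{\lambda,\bm{\xi}}(\bx)^{\top}\psi_{\lambda,\bm{\xi}}(\bx')
    =\operatorname{Re}\Bigl[u(\bx)^{-\zeta}\,\overline{u(\bx')^{-\zeta}}\Bigr].
    \label{Eq:Term}
\end{equation}
\par
An isotropic kernel with $k(0)=1$ has spectral density $p$ if $k(r)=\int_{0}^{\infty}\phi_{\lambda}(r)p(\lambda)\,d\lambda$, where $\phi_{\lambda}$ is the elementary spherical function.
The average of $g(\bx,\bx')$ over uniform $\bm{\omega}$ equals $\phi_{\lambda}(d_{\mathcal{L}}(\bx,\bx'))$ \cite[Ch.~IV, Lemma~4.4]{helgason}.
Draw $\lambda\sim p$ and a uniform $\bm{\omega}$ independently, and let $g_{1},\dots,g_{M}$ be i.i.d.\ copies of $g$.
The kernel, the RHFF estimator, and its error are then
\begin{equation}
    k(\bx,\bx')=\E\,g(\bx,\bx'),\qquad
    \hat{k}=\frac{1}{M}\sum_{j=1}^{M}g_{j},\qquad
    \hat{f}=\hat{k}-k.
    \label{Eq:Estimator}
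\end{equation}
This is the setting of \cite[Proposition~2]{watanabe2026}, and no further harmonic analysis is used below.
We write $\|\hat{f}\|_{\infty}=\sup_{\bx,\bx'\in\X}|\hat{f}(\bx,\bx')|$.
All suprema in this paper are measurable, since continuity allows them to be taken over countable dense subsets.

\section{Uniform Bounds on the RHFF Error}
\label{Section:Error-Bound}
We begin with the result whose proof we simplify.

\begin{prop}[Watanabe et al.~\cite{watanabe2026}]
    \label{Prop:Error-Bound}
    Let $Q\ge2$, let $\X\subset\mathcal{L}^{Q}$ be a compact set of radius $R$ that contains the origin, and let $k$ and $\hat{f}$ be as in \eqref{Eq:Estimator}.
    If $\sigma_{\lambda}^{2}=\E[\lambda^{2}]<\infty$, then for all $\epsilon>0$ and $M\ge1$,
    \begin{equation}
        \Pr\bigl(\|\hat{f}\|_{\infty}\ge\epsilon\bigr)
        \le C\exp\left(2(Q-1)R-\frac{M\epsilon^{2}}{8(Q+1)e^{2(Q-1)R}}\right),
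        \label{Eq:Uniform-Bound}
    \end{equation}
    where
    \begin{equation*}
        C=\frac{16(\rho^{2}+\sigma_{\lambda}^{2})}{\epsilon^{2}}
        +2Q^{2}\left(R+\frac14\right)^{2}\coth^{2Q}\left(\frac14\right).
    \end{equation*}
\end{prop}
\begin{proof}
    The complete proof is \S~\ref{Section:Proof-of-Error-Bound}.
    It cuts $\X\times\X$ into grid cells, applies Hoeffding's inequality to the suprema of $\pm g_{j}$ over each cell, and compares constants.
\end{proof}

The statement in \cite{watanabe2026} also assumes that $k$ is differentiable at $r=0$, which we do not need.
The moment of $\lambda$ enters our proof only through the mesh of the grid, and a quantile can take its place.
Accounting for the variance as well gives the following refinement.

\begin{prop}
    \label{Prop:Sharp-Bound}
    In the setting of Proposition~\ref{Prop:Error-Bound}, drop the assumption on $\sigma_{\lambda}^{2}$.
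    Given $\epsilon>0$, choose $\Lambda>0$ with $\Pr(\sqrt{\rho^{2}+\lambda^{2}}>\Lambda)\le\epsilon e^{-(Q-1)R}/16$.
    Then for all $M\ge1$,
    \begin{equation}
        \Pr\bigl(\|\hat{f}\|_{\infty}\ge\epsilon\bigr)
        \le2\left\lceil\frac{32\sqrt{Q}\,\Lambda e^{(Q+1)R}}{\epsilon}\right\rceil^{2Q}
        \exp\left(-\frac{M\epsilon^{2}}{(4+2\epsilon)e^{(Q-1)R}}\right).
        \label{Eq:Sharp-Bound}
    \end{equation}
    Conversely, if $\X$ is the closed ball of radius $R$ about the origin, then $\|\hat{f}\|_{\infty}\ge e^{(Q-1)R}/M-1$ for every draw of the features.
\end{prop}
\begin{proof}
    See \S~\ref{Section:Proof-of-Sharp-Bound}.
\end{proof}

\paragraph{Discussion.}
Fix $Q$ and a spectrum with $\Pr(\lambda>t)=\mathcal{O}(t^{-\alpha})$ for some $\alpha>0$, and let $\epsilon,\delta\in(0,1)$.
We can take $\log\Lambda=\mathcal{O}(1+R+\log(1/\epsilon))$.
By \eqref{Eq:Sharp-Bound},
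\begin{equation*}
    M=\mathcal{O}\left(\frac{e^{(Q-1)R}}{\epsilon^{2}}\left(1+R+\log\frac{1}{\epsilon\delta}\right)\right)
\end{equation*}
features then give an error below $\epsilon$ with probability at least $1-\delta$.
On a ball, such an error requires $M>e^{(Q-1)R}/2$.
The true exponential factor is thus the square root of the one suggested by \eqref{Eq:Uniform-Bound}.
\par
This conclusion applies to every Mat\'ern kernel.
Its density, given in \cite{azangulov2024,watanabe2026}, decays like $\lambda^{-2\nu-1}$ for smoothness $\nu$.
For $\nu\le1$, which includes the choice $\nu=0.5$ in the experiments of \cite{watanabe2026}, we have $\sigma_{\lambda}^{2}=\infty$, and Proposition~\ref{Prop:Error-Bound} applies only after the spectrum is truncated.
Proposition~\ref{Prop:Sharp-Bound} covers the untruncated kernel.

\section{Conclusion}
\label{Section:Conclusion}
The uniform error bound for RHFF follows from the derivative of a power function, a cubical grid, and Hoeffding's inequality, provided that suprema are taken before averages.
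The same reduction handles heavy-tailed spectra and gives the correct exponential dependence on the radius.

\paragraph{Limitations.}
A single grid gives an error of order $\sqrt{\log M/M}$ on a fixed domain, as does \eqref{Eq:Uniform-Bound}.
In the Euclidean case the logarithm is removed by chaining~\cite{sriperumbudur2015}, which we have not pursued.
Our lower bound concerns the RHFF estimator only and says nothing about other feature maps.

\clearpage
\appendix

\section{Proof of Proposition~\ref{Prop:Error-Bound}}
\label{Section:Proof-of-Error-Bound}
Put $A=e^{(Q-1)R}$ and $a=\sqrt{\rho^{2}+\sigma_{\lambda}^{2}}\,/\epsilon$, so that $\E|\zeta|\le a\epsilon$.

\subsection{Construction of the Grid}
A point $\bx\in\X$ at distance $r$ from the origin satisfies $u(\bx)\ge\cosh r-\sinh r\ge e^{-R}$.
On the half-line $[e^{-R},\infty)$, the function $v\mapsto v^{-\zeta}$ has modulus at most $\sqrt{A}$, and its derivative has modulus at most $|\zeta|e^{R}\sqrt{A}$.
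Moreover, $u=\sqrt{1+\|\bx_{s}\|^{2}}-\bm{\omega}^{\top}\bx_{s}$ is $2$-Lipschitz in $\bx_{s}$.
Since $Ae^{R}=e^{QR}$, it follows from \eqref{Eq:Term} that on $\X\times\X$,
\begin{equation*}
    |g|\le A,\qquad
    |g(\bx,\bx')-g(\by,\by')|\le2|\zeta|e^{QR}\bigl(\|\bx_{s}-\by_{s}\|+\|\bx'_{s}-\by'_{s}\|\bigr).
\end{equation*}
As $\sinh R<e^{R}/2$, the coordinates $(\bx_{s},\bx'_{s})\in\mathbb{R}^{2Q}$ lie in a cube of side $e^{R}$.
Cutting it into cubes of side $e^{R}/n$ partitions $\X\times\X$ into at most $n^{2Q}$ nonempty \emph{cells}.
Within a cell $D$, both norms above are at most $\sqrt{Q}e^{R}/n$, so
\begin{equation}
    \osc_{D}g:=\sup_{D}g-\inf_{D}g\le4\sqrt{Q}\,|\zeta|\,e^{(Q+1)R}/n.
    \label{Eq:Oscillation}
\end{equation}
We take $n=\lceil16\sqrt{Q}\,a\,e^{(Q+1)R}\rceil$, which gives $\E[\osc_{D}g]\le\epsilon/4$ for every cell.

\subsection{Bounding the Error on a Cell}
\label{Subsec:Cell}
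Fix a cell $D$ and a sign $\tau\in\{-1,1\}$, and define
\begin{equation*}
    U_{j}=\sup_{\bz\in D}\tau g_{j}(\bz),\qquad
    S_{D,\tau}=\frac{1}{M}\sum_{j=1}^{M}U_{j}-\E U_{1}.
\end{equation*}
Every $\bz\in D$ satisfies $\tau g_{j}(\bz)\le U_{j}\le\tau g_{j}(\bz)+\osc_{D}g_{j}$.
Averaging the left inequality gives $\tau\hat{k}(\bz)\le S_{D,\tau}+\E U_{1}$, and taking expectations in the right one gives $\E U_{1}\le\tau k(\bz)+\epsilon/4$.
Hence $\tau\hat{f}\le S_{D,\tau}+\epsilon/4$ on all of $D$, and
\begin{equation}
    \|\hat{f}\|_{\infty}\le\max_{D,\tau}S_{D,\tau}+\epsilon/4.
    \label{Eq:Reduction}
\end{equation}
The $U_{j}$ are i.i.d.\ with values in $[-A,A]$.
For such variables, Hoeffding's inequality~\cite[Theorem~2]{hoeffding1963} states that $\Pr(S_{D,\tau}\ge t)\le e^{-Mt^{2}/(2A^{2})}$ for all $t>0$.
We set $t=3\epsilon/4$, so that $t^{2}\ge\epsilon^{2}/2$, and sum over cells and signs:
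\begin{equation}
    P:=\Pr\bigl(\|\hat{f}\|_{\infty}\ge\epsilon\bigr)\le2n^{2Q}\exp\left(-\frac{M\epsilon^{2}}{4A^{2}}\right).
    \label{Eq:Grid-Bound}
\end{equation}

\subsection{Comparison of the Constants}
Since $P\le1$, we have $P\le P^{1/(2Q+2)}$.
Combining this with \eqref{Eq:Grid-Bound} and $n\le(1+16\sqrt{Q}\,a)e^{(Q+1)R}$ yields
\begin{equation*}
    P\le2n^{Q/(Q+1)}\exp\left(-\frac{M\epsilon^{2}}{8(Q+1)A^{2}}\right)
    \le\bigl(2+32\sqrt{Q}\,a\bigr)\exp\left(QR-\frac{M\epsilon^{2}}{8(Q+1)A^{2}}\right).
\end{equation*}
For $Q\ge2$ we have $QR\le2(Q-1)R$.
Finally, $2\sqrt{Q}\,a\le a^{2}+Q$ and $\coth(1/4)>4$ give
\begin{equation*}
    2+32\sqrt{Q}\,a\le16a^{2}+16Q+2\le16a^{2}+2Q^{2}\,16^{Q-1}\le C.
\end{equation*}
This proves \eqref{Eq:Uniform-Bound}.\qed

\section{Proof of Proposition~\ref{Prop:Sharp-Bound}}
\label{Section:Proof-of-Sharp-Bound}

\subsection{Upper Bound}
We keep $A=e^{(Q-1)R}$ and use the grid of \S~\ref{Section:Proof-of-Error-Bound} with $n=\lceil32\sqrt{Q}\,\Lambda e^{(Q+1)R}/\epsilon\rceil$.
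When $|\zeta|\le\Lambda$, \eqref{Eq:Oscillation} gives $\osc_{D}g\le\epsilon/8$.
The opposite event has probability at most $\epsilon/(16A)$, and $\osc_{D}g\le2A$ always holds.
Thus $\E[\osc_{D}g]\le\epsilon/4$ once more, and \eqref{Eq:Reduction} remains valid.
\par
Let $U_{j}$ be as in \S~\ref{Subsec:Cell}, and pick any $(\bx,\bx')\in D$.
Because $g$ is an inner product of features, $|g(\bx,\bx')|\le\frac12\bigl(g(\bx,\bx)+g(\bx',\bx')\bigr)$, and the right-hand side has mean $k(0)=1$.
Therefore
\begin{equation*}
    \E U_{1}^{2}\le A\,\E|U_{1}|\le A\bigl(\E|g(\bx,\bx')|+\E[\osc_{D}g]\bigr)\le A(1+\epsilon/4).
\end{equation*}
For i.i.d.\ variables with $U_{j}\le A$ and $\E U_{j}^{2}\le V$, Bernstein's inequality~\cite[\S\S~2.7--2.8]{boucheron2013} states that
\begin{equation*}
    \Pr(S_{D,\tau}\ge t)\le\exp\left(-\frac{Mt^{2}}{2(V+At/3)}\right)\qquad\text{for all }t>0.
\end{equation*}
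With $V=A(1+\epsilon/4)$ and $t=3\epsilon/4$, the denominator equals $(2+\epsilon)A$, and $t^{2}\ge\epsilon^{2}/2$.
Summing over the at most $2n^{2Q}$ pairs $(D,\tau)$ proves \eqref{Eq:Sharp-Bound}.

\subsection{Lower Bound}
Let $\bm{\omega}_{1}$ be the direction of the first feature, and take $\bx=(\cosh R,\,\bm{\omega}_{1}\sinh R)\in\X$.
For this feature $u(\bx)=e^{-R}$, so $g_{1}(\bx,\bx)=A$.
All other terms $g_{j}(\bx,\bx)$ are nonnegative, and $k(\bx,\bx)=1$.
Hence $\hat{f}(\bx,\bx)\ge A/M-1$.\qed

\end{document}
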